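# Considerations for the Consistent Estimation of a Regression Function When Adjacent Errors Remain Correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a fixed number of subjects is measured at $n$ equally spaced points of $[0,1]$. The errors within a subject have a stationary correlation function $\gamma$ which does not depend on $n$ and is not assumed continuous. Holiday, Wehrly and Hart (1987) conjectured that the largest eigenvalue of the correlation matrix can be $o(n)$ only for uncorrelated errors. We show that the conjecture fails even if the adjacent correlation $\gamma(1/n)$ is required to tend to one, and we determine the extent of the failure.

Among correlation functions with $\gamma(1/n)\ge\rho$ for all $n$, where $0<\rho<1$, the ratio of $n$ to the largest eigenvalue can eventually exceed the $\ell$-fold iterated logarithm of $n$ if $\ell>\rho/(1-\rho)$, and cannot if $\ell<\rho/(1-\rho)$. Fractional iterates are allowed. For Gaussian errors, the same critical value governs the minimax error over a class of smooth regression functions, and a kernel estimator achieves the upper bounds. Under mild conditions on the rate at which $\gamma(1/n)$ tends to one, a series test along the tower $1,e,e^e,\ldots$ decides whether consistency remains possible. The counterexamples are necessarily discontinuous, but the bounds are also sharp for Lipschitz correlations over arbitrarily long finite ranges of $n$.

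**Key Words:** Nonparametric regression; repeated measurements; adjacent correlation; Toeplitz matrices; iterated logarithm; minimax lower bound.

## 1. INTRODUCTION

### 1.1 The Model

In growth curve studies it is often easier to measure each subject more frequently than to obtain more subjects. Holiday, Wehrly and Hart (1987), hereafter HWH, examined the value of additional measurements in the model

$$Y_s(x_i)=g(x_i)+\epsilon_s(x_i),\qquad s=1,\ldots,m,\qquad x_i=(i-1)/n,\quad i=1,\ldots,n. \tag{1.1.1}$$

The errors have mean zero and are uncorrelated between subjects. Within a subject,

$$\operatorname{cov}[\epsilon_s(x_i),\epsilon_s(x_j)]=\sigma^2\gamma(x_i-x_j).$$

Throughout, $m$ and $\sigma^2>0$ are fixed. A *correlation function* is an even function $\gamma$ on $[-1,1]$, with $\gamma(0)=1$, such that $[\gamma(y_i-y_j)]$ is nonnegative definite for all finite sets of points $y_i\in[0,1]$.

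Let $\Gamma_n=[\gamma(x_i-x_j)]$, let $e_n$ be its largest eigenvalue, and put

$$\nu_n=n/e_n,\qquad \rho_n=\gamma(1/n). \tag{1.1.2}$$

The number $\nu_n\in[1,n]$ acts as an effective sample size. Following HWH, we call $\rho_n$ the *adjacent correlation*.

### 1.2 The Estimators

Fix an integer $\beta\ge1$, and let $\mathcal G$ be the class of functions on $[0,1]$ with $|g^{(j)}|\le1$ for $0\le j\le\beta$. The minimax mean averaged squared error is

$$R_n=\inf_{\hat g}\ \sup_{g\in\mathcal G}\ E\Big\{\frac1n\sum_{i=1}^n[\hat g(x_i)-g(x_i)]^2\Big\}. \tag{1.2.1}$$

**Whenever $R_n$ appears, the errors are taken to be jointly Gaussian.** The infimum is over all estimators, including nonlinear ones and those which use $\gamma$ and $\sigma$.

For upper bounds we apply the Nadaraya–Watson estimator to the means over subjects, with kernel $K(u)=(1-u^2)_+$ and bandwidth $h=\nu_n^{-1/3}$. Let $R_n^{NW}$ be its largest mean averaged squared error over $\mathcal G$.

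At least $nh/2$ design points lie within $h/2$ of any design point. The weights therefore satisfy $\sum w_i^2\le\max w_i\le 8/(3nh)$. The bias is at most $h$, and the variance is at most $(\sigma^2/m)e_n\sum w_i^2$. Hence, with no distributional assumption,

$$R_n^{NW}\le(1+3\sigma^2/m)\,\nu_n^{-2/3}. \tag{1.2.2}$$

### 1.3 The Problem

Theorem (2.3.1) of HWH shows that their optimal linear combination is consistent if $\nu_n\to\infty$. In their Section 2.5 they conjecture that the uncorrelated model is the only fixed $\gamma$ with this property. In their Section 2.8 they leave open whether their conditions for pointwise consistency can be met under a fixed correlation, apart from that model.

Two cases are easy. If $\gamma$ is continuous at zero, then $\nu_n$ is bounded. On the other hand, if $\gamma(\pm1/2)=1/2$ and $\gamma$ vanishes at all other nonzero lags, then $\nu_n\ge n/2$. This second example contradicts the wording of the conjecture, but it removes the correlation between neighboring measurements which motivates the model. The substantial question is what can be achieved when $\rho_n$ remains large.

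Let $\log^{[\ell]}$ denote the $\ell$-fold iterated logarithm, defined for real $\ell$ in Section 1.4. We will compare the statements

$$\nu_n\le\log^{[\ell]}n\quad\text{and}\quad R_n\ge1/\log^{[\ell]}n, \tag{1.3.1}$$

$$\nu_n\ge\log^{[\ell]}n\quad\text{and}\quad R_n^{NW}\le1/\log^{[\ell]}n. \tag{1.3.2}$$

Fix $0<\rho<1$ and consider the correlation functions with $\rho_n\ge\rho$ for all $n$. Our main result has two parts.

- If $0<\ell<\rho/(1-\rho)$, every such function satisfies (1.3.1) for infinitely many $n$.
- If $\ell>\rho/(1-\rho)$, some such function satisfies (1.3.2) for all large $n$.

Thus the critical number of logarithms is one for $\rho=0.5$ and nine for $\rho=0.9$. We also treat the most favorable subsequence of sample sizes, and the case $\rho_n\to1$. Chapter 2 contains the lower bounds and Chapter 3 the examples.

### 1.4 Some Terms and Definitions

**Definition (1.4.1)** The *tower function* is given by $T(u)=e^u$ for $0\le u\le1$ and $T(u+1)=\exp T(u)$ for $u\ge0$. Its inverse $S(x)$, $x\ge1$, is the *height* of $x$.

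**Definition (1.4.2)** For $0\le\ell\le S(x)$, put $\log^{[\ell]}x=T(S(x)-\ell)$.

For integer $\ell$ this is the usual iterated logarithm. The function $S$ is increasing, has Lipschitz constant one, and satisfies $S(e^x)=S(x)+1$. For every fixed $C>0$,

$$S\big(\exp\{(\log x)^C\}\big)=S(x)+o(1),\qquad x\to\infty, \tag{1.4.1}$$

because the fourfold logarithms of the two arguments differ by $o(1)$. Consequently rounding, multiplying by a positive constant, and raising to a fixed positive power all change the height of a large number by $o(1)$. Also $S(M!)=S(M)+1+o(1)$. These facts will be used freely.

We write $\|y\|$ for the distance from $y$ to the nearest integer. For real $y,z$, the notation $y\equiv z\pmod n$ means that $(y-z)/n$ is an integer. The normalized Fejér kernel is

$$F_H(y)=\Big|\frac1H\sum_{j=0}^{H-1}e^{2\pi ijy}\Big|^2=\sum_{|j|<H}\frac{H-|j|}{H^2}\cos(2\pi jy). \tag{1.4.2}$$

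Its coefficients sum to one, and $0\le F_H(y)\le\min\{1,(2H\|y\|)^{-2}\}$.

We use two classical results. The first is Carathéodory's theorem (Grenander and Szegő, 1958). If $c_0=1$ and the real matrix $[c_{|i-j|}]_{0\le i,j\le N}$ is nonnegative definite, then some real random variable $\theta$ satisfies $c_j=E\cos(2\pi j\theta)$ for $0\le j\le N$. The second is that, for large $x$, there are at least $x/(2\log x)$ primes not exceeding $x$.

### 1.5 A Review of Related Literature

Hart and Wehrly (1986) showed that the Gasser–Müller estimator is inconsistent for fixed $m$ and Lipschitz $\gamma$. HWH proved inconsistency of the optimal linear combination under the Ornstein–Uhlenbeck correlation. Dette, Konstantinou and Schorning (2018) derived best linear oracle estimators for Markov-type errors in continuous time. Cai and Yuan (2011) obtained the minimax rate $n^{-2\beta}+m^{-1}$ for a common design, with the worst case taken over error processes as well. These results do not say how favorable a single $\gamma$ can be. Models in which the correlation is rescaled with $n$ are reviewed by Opsomer, Wang and Yang (2001).

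The closest mathematical work known to us concerns *rigidity sequences*, along which the Fourier coefficients of an atomless probability measure tend to one. See Eisner and Grivaux (2011), Bergelson et al. (2014) and Fayad and Thouvenot (2014). Ackelsberg (2021) extends this theory to other abelian groups, including the rationals. Absence of atoms is not enough for our purpose, since the Ornstein–Uhlenbeck spectrum is atomless and has bounded $\nu_n$. Our infinite products are nevertheless of a type familiar in that subject. The device of averaging measures, each of which behaves well on part of a sequence, is used by Badea and Grivaux (2020).

Several other ingredients are borrowed. Testing a spectral measure with nonnegative trigonometric polynomials is standard; see Kamae and Mendès France (1978). Comparing two integers modulo a random prime is the fingerprinting method, as in Karp and Rabin (1987). Primes are used to join local frequencies into a global one, in a different problem, by Matomäki, Radziwiłł and Tao (2020). The random divisor of Section 3.1 is a truncated analogue of the zeta distribution discussed by Golomb (1970).

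## 2. LOWER BOUNDS FOR ARBITRARY ESTIMATORS

### 2.1 The Effect of Low Frequencies

Spectral mass at low frequencies produces noise which cannot be told apart from a smooth regression function. The first lemma makes this quantitative. The rest of the chapter shows that large adjacent correlations force such mass to exist.

**Lemma (2.1.1)** Suppose $\gamma(j/n)=E\cos(2\pi jZ/n)$ for $|j|\le n$, where $Z$ is a real random variable. Let $B\ge1$ and let $t$ be a random variable with $|t|\le B$. Suppose $Z\equiv t\pmod n$ on an event $G$ with $P(G)\ge a>0$. Then

$$\nu_n\le16B/a^2,\qquad R_n\ge c\,a^2B^{-2\beta-1},$$

where $c>0$ depends only on $\beta$ and $\sigma^2/m$.

**Proof:** Put $v(x)=E[1_G\cos(2\pi tx)]$, and let $\mathbf v$ be the vector of its values at the design points. At those points $t$ may be replaced by $Z$. For any real vector $w$, the Cauchy–Schwarz inequality gives

$$(w'\mathbf v)^2\le E\Big|\sum_jw_je^{2\pi iZx_j}\Big|^2=w'\Gamma_nw.$$

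Thus $\Gamma_n-\mathbf v\mathbf v'$ is nonnegative definite, and $e_n\ge\mathbf v'\mathbf v$. On $[0,1/(8B)]$ we have $v\ge a/\sqrt2$. This interval contains at least $n/(8B)$ design points, so

$$\mathbf v'\mathbf v/n\ge a^2/(16B). \tag{2.1.1}$$

The bound on $\nu_n$ follows.

For the risk we use the standard two-point argument. Let $\kappa=\min(1,\sigma/\sqrt m)(2\pi B)^{-\beta}$, so that $\pm\kappa v\in\mathcal G$. Under $g=\pm\kappa v$, the data from subject $s$ are distributed as

$$(\pm\kappa+\sigma\xi_s)\mathbf v+\sigma W_s,$$

where the $\xi_s\sim N(0,1)$ and $W_s\sim N(0,\Gamma_n-\mathbf v\mathbf v')$ are all independent. The overlap $\int\min(dP_+,dP_-)$ of the two data distributions is therefore at least that of $N(\kappa,\sigma^2)^{\otimes m}$ and $N(-\kappa,\sigma^2)^{\otimes m}$. The latter is $2\Phi(-\kappa\sqrt m/\sigma)>0.3$, with $\Phi$ the standard normal distribution function.

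Since $|z-\kappa\mathbf v|^2+|z+\kappa\mathbf v|^2\ge2\kappa^2\mathbf v'\mathbf v$ for every vector $z$, the average of the two risks of any estimator is at least $0.3\,\kappa^2\mathbf v'\mathbf v/n$. Now apply (2.1.1). ∎

### 2.2 Fourier Coefficients at the Divisors of a Factorial

On a grid of spacing $1/N$, the lag $d/N$ is the spacing of a coarser grid whenever $d$ divides $N$. Adjacent correlations therefore control the Fourier coefficients at the divisors of $N$.

**Lemma (2.2.1)** Let $k$ be a sufficiently large integer. Suppose that a real random variable $\theta$ satisfies $E\cos(2\pi d\theta)\ge r$ for every positive divisor $d$ of $(2k^4)!$. Then

$$P(\|\theta\|<2^{-k-1})\ge r-2/k.$$

**Proof:** Put $K=k^3$ and $H=k^4$. Call a prime $q\le K$ *exceptional* for the real number $y$ if

$$\|qy\|<\min\{2\|y\|,\,1/(2K)\}.$$

At most one prime is exceptional for $y$. Indeed, suppose $q\ne q'$ both are. Write $qy=a+\alpha$ and $q'y=a'+\alpha'$, with $a,a'$ integers and $|\alpha|,|\alpha'|<1/(2K)$. The integer $q'a-qa'=q\alpha'-q'\alpha$ has absolute value less than one, so it vanishes. Hence $q$ divides $a$, and $\|y\|=|\alpha|/q\le\|qy\|/2$, a contradiction.

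For large $k$, the first $k^2$ primes do not exceed $K$. Draw $q_1,\ldots,q_k$ uniformly from them, independently of one another and of $\theta$, and let $D=q_1\cdots q_k$.

Fix $y$ with $\|y\|\ge2^{-k-1}$. With probability at least $1-1/k$, no $q_i$ is exceptional for $q_1\cdots q_{i-1}y$. In that event, by induction,

$$\|Dy\|\ge\min\{2^k\|y\|,1/(2K)\}=1/(2K),$$

and so $F_H(Dy)\le k^{-2}$. Thus $EF_H(Dy)\le2/k$ for every such $y$, which gives

$$EF_H(D\theta)\le P(\|\theta\|<2^{-k-1})+2/k.$$

Now $D$ divides $(K!)^k$, which divides $H!$. For $0<j<H$, the product $jD$ therefore divides $(H!)^2$, and hence $(2H)!$. By (1.4.2) and the hypothesis, $EF_H(D\theta)\ge r$. ∎

### 2.3 Comparison of Different Sample Sizes

Write

$$n^*=\exp\{(\log n)^5\},$$

so that $S(n^*)=S(n)+o(1)$. The next lemma attaches a frequency to each of several sample sizes. Two of these frequencies, when both are valid, nearly always coincide if the sample sizes are less than one exponentiation apart.

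**Lemma (2.3.1)** There is an absolute constant $n_0$ with the following property. Let $n_1,\ldots,n_J$ be integers with $n_1\ge n_0$ and $n_{j+1}\ge n_j^2$. Put

$$k_j=\lceil3\log_2n_j\rceil,\qquad Q_j=(2k_j^4)!,\qquad r_j=\min\{\rho_l:n_j\le l\le n_j^*\}.$$

Then there are real random variables $Z,t_1,\ldots,t_J$ and events $G_1,\ldots,G_J$ such that:

(a) $\gamma(x)=E\cos(2\pi Zx)$ whenever $x\in[-1,1]$ is a multiple of some $1/n_j$ or $1/Q_j$.

(b) Always $|t_j|\le n_j^*$ and $Z\equiv t_j\pmod{Q_j}$. On $G_j$, also $Z\equiv t_j\pmod{n_j}$.

(c) $P(G_j)\ge r_j-1/\log n_j$.

(d) If $i<j$ and $(\log n_j)^{10}\le n_i$, then $P(G_i\cap G_j\cap\{t_i\ne t_j\})\le1/\log n_i$.

**Proof:** Let $p_1,\ldots,p_J$ be independent, with $p_j$ uniform on the primes not exceeding $n_j$. Put $L_j=n_jp_1\cdots p_j$. Since $n_1\cdots n_j\le n_j^2$ and $\log Q_j=O((\log n_j)^4\log\log n_j)$, we have for large $n_0$

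$$n_j\le L_j\le n_j^3\le2^{k_j},\qquad Q_jL_j\le n_j^*. \tag{2.3.1}$$

Let $N$ be a common multiple of all possible values of all the $Q_jL_j$. By Carathéodory's theorem there is a real $Z$ with $\gamma(l/N)=E\cos(2\pi lZ/N)$ for $|l|\le N$. Take $Z$ independent of the primes. Let $t_j$ be the representative of $Z$ modulo $Q_j$ in $[-Q_j/2,Q_j/2)$, and let

$$G_j=\{Z\equiv t_j \pmod{Q_jL_j}\}.$$

Parts (a) and (b) are immediate.

For (c), condition on the primes and put $\theta=Z/(Q_jL_j)$. If $d$ divides $Q_j$, then $E\cos(2\pi d\theta)=\rho_l$ with $l=Q_jL_j/d\in[n_j,n_j^*]$. By Lemma (2.2.1), with probability at least $r_j-2/k_j$ there is a number $t$ such that

$$Z\equiv t\pmod{Q_jL_j},\qquad |t|<2^{-k_j-1}Q_jL_j\le Q_j/2.$$

Such a $t$ must equal $t_j$. Since $2/k_j\le1/\log n_j$, part (c) follows.

For (d), note that $t_i-t_j$ is an integer determined by $Z$ alone, of absolute value at most $n_j^*$. On $G_i\cap G_j$ it is divisible by $p_i$, because $p_i$ divides both $L_i$ and $L_j$. If it is nonzero, it has at most $\log_2n_j^*\le2n_i^{1/2}$ prime divisors. Conditioning on $Z$, we find that the probability in (d) is at most

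$$\frac{2n_i^{1/2}}{n_i/(2\log n_i)}\le\frac1{\log n_i}$$

when $n_0$ is large. ∎

### 2.4 The Number of Logarithms

We can now prove the main lower bound. Valid frequencies occupy, on average, a proportion of about $\rho$ or more of the height scale. The frequency can change only across a gap of height about one. Some frequency must therefore persist over a stretch of height about $\rho/(1-\rho)$.

**Theorem (2.4.1)** Let $0<\rho<1$ and $0<\ell<\rho/(1-\rho)$. There are constants $u_0$ and $W$, depending only on $\rho,\ell,\beta$ and $\sigma^2/m$, with the following property. If $u\ge u_0$ and a correlation function satisfies

$$\rho_n\ge\rho\quad\text{for all } n\in[T(u),T(u+W)],$$

then (1.3.1) holds for some $n$ in that interval. Moreover, (1.3.1) holds for infinitely many $n$ whenever $\liminf\rho_n\ge\rho$.

**Proof:** Choose $\lambda$ with $\ell<\lambda<\rho/(1-\rho)$. Since $\lambda/(1+\lambda)<\rho$, we may choose an integer $q\ge2$, and then an integer $J$, so large that

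$$f=\Big(1+\frac qJ\Big)\frac{\lambda q+1}{\lambda q+q}<\rho.$$

Put $\eta=(\rho-f)/3$, $W=J/q+1$, and

$$n_j=\lceil T(u+j/q)\rceil,\qquad j=1,\ldots,J.$$

By (1.4.1), for all large $u$ the following hold: $n_1\ge n_0$, $n_{j+1}\ge n_j^2$, $n_J^*\le T(u+W)$, $J^2/\log n_1\le\eta$, and

$$(\log n_j)^{10}\le n_i\quad\text{whenever }0<j-i<q. \tag{2.4.1}$$

Apply Lemma (2.3.1). Call $j$ *good* if $G_j$ occurs, and let $X$ be the proportion of good indices. Part (c) gives $EX\ge\rho-\eta$. Since $EX\le f+P(X>f)$, we obtain $P(X>f)\ge2\eta$.

Divide the good indices into runs, starting a new run whenever two successive good indices differ by at least $q$. Suppose that every run has at most $\lambda q+1$ members. Enlarge each run by the $q-1$ integers following its last member. The enlarged runs are disjoint subsets of $\{1,\ldots,J+q\}$, and in each of them the proportion of good indices is at most $(\lambda q+1)/(\lambda q+q)$. Hence $X\le f$. It follows that, with probability at least $2\eta$, some run has endpoints more than $\lambda q$ apart.

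By part (d) and (2.4.1), $t_j$ is constant along every run, except on an event of probability at most $\eta$. There is therefore a nonrandom pair $i<j$ with

$$j-i>\lambda q,\qquad P(G_j\cap\{t_i=t_j\})\ge\eta/J^2.$$

Apply Lemma (2.1.1) to this event, with $n=n_j$, $t=t_i$ and $B=n_i^*$. Both $\nu_n$ and $1/R_n$ are at most $CB^{2\beta+1}$, where $C$ does not depend on $u$ or $\gamma$. As $u\to\infty$,

$$S(CB^{2\beta+1})=u+i/q+o(1)\le S(n)-\lambda+o(1).$$

For large $u$ this is less than $S(n)-\ell$, which proves (1.3.1). The last assertion follows by applying the first with a slightly smaller $\rho$. ∎

If a bound is wanted at every large sample size, only whole logarithms are guaranteed.

**Theorem (2.4.2)** Suppose $\liminf\rho_n\ge\rho$, where $0<\rho<1$, and let $k$ be a positive integer with $k<\rho/(1-\rho)$. For every $0<\ell<k$, statement (1.3.1) holds for all large $n$.

**Proof:** Let $J=k+1$, so that $J(1-\rho)<1$. Put $n_J=n$ and $n_j=\lceil(\log n_{j+1})^{10}\rceil$ for $j<J$. For large $n$, Lemma (2.3.1) applies. With probability at least $1-J(1-\rho)-o(1)$, all the $G_j$ occur and $t_1=\cdots=t_J$. Apply Lemma (2.1.1) with $B=n_1^*$, and observe that $S(B)=S(n)-k+o(1)$. ∎

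### 2.5 Adjacent Correlations Tending to One

A condition on $\rho_n$ concerns only the lags $1/n$. Nevertheless, an extremely slow rate of convergence at these lags forces continuity on all the rationals.

**Theorem (2.5.1)** Let $\omega\ge0$ be nonincreasing on $[1,\infty)$, with

$$\sum_{k=0}^\infty\omega(T(k))<\infty. \tag{2.5.1}$$

Suppose $1-\rho_n\le\omega(n)$ for all $n$. Then $\sup_n\nu_n<\infty$ and $\inf_nR_n>0$. Furthermore, $\gamma$ agrees at all rational lags with a continuous correlation function.

**Proof:** Fix $0<\delta<1$. Take $n_1$ large and define $n_{j+1}=\lfloor\exp(n_j^{1/10})\rfloor$. Then $n_{j+1}\ge n_j^2$ and $S(n_{j+1})\ge S(n_j)+1/2$. Hence

$$\sum_{j\ge1}\Big\{\omega(n_j)+\frac2{\log n_j}\Big\}\le2\sum_{k\ge\lfloor S(n_1)\rfloor}\omega(T(k))+\frac4{\log n_1}.$$

Choose $n_1$ so that the right side is at most $\delta$, and put $B=n_1^*$.

Given any $n$, apply Lemma (2.3.1) with $J$ so large that $n$ divides $Q_J$. With probability at least $1-\delta$ we have $t_1=\cdots=t_J$, and therefore $Z\equiv t_1\pmod n$. Since $B$ does not depend on $n$, Lemma (2.1.1) gives the first two assertions.

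For every multiple $x\in[-1,1]$ of $1/n$, part (a) also gives

$$1-\gamma(x)\le2\delta+2\pi^2B^2x^2.$$

As $n$ and $\delta$ are arbitrary, $\gamma(x)\to1$ when $x\to0$ through the rationals. The inequality $|\gamma(x)-\gamma(y)|^2\le2\{1-\gamma(x-y)\}$, valid for $x,y\in[0,1]$, now gives uniform continuity on the rationals. The continuous extension is again a correlation function. ∎

## 3. CORRELATION FUNCTIONS FOR WHICH KERNEL ESTIMATORS ARE CONSISTENT

### 3.1 The Basic Factors

All of our examples have the form

$$\gamma(x)=e^{-\alpha|x|}b(x),\qquad\alpha>0, \tag{3.1.1}$$

where $b$ is a correlation function on the whole line, with period one and values in $[0,1]$. This class of functions $b$ is closed under products, averages and pointwise limits. In particular it is closed under infinite products, whose partial products decrease.

The Ornstein–Uhlenbeck factor in (3.1.1) makes every $\Gamma_n$ nonsingular, by Schur's product theorem. Bounding $e_n$ by the largest row sum and using periodicity, we have

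$$1/\nu_n\le\mu_n(b):=\frac1n\sum_{j=0}^{n-1}b(j/n),\qquad \rho_n\ge b(1/n)-\alpha/n. \tag{3.1.2}$$

We seek factors which make $\mu_n$ small for all large $n$, while disturbing $\rho_n$ only over a range of height about one.

**Lemma (3.1.1)** For every sufficiently large integer $M$ there is a trigonometric polynomial $b_M$ in the above class such that:

(a) $1-b_M(1/n)\le1/\log M$ if $n\le M$;

(b) $1-b_M(1/n)\le1/(n\log M)$ if $n\ge(M!)^5$;

(c) $\mu_n(b_M)\le2\exp\{-\tfrac13\sqrt{\log n}\}+1/M!$ if $\log n\ge(\log M)^4$.

**Proof:** Put $H=M!$ and $\delta=(\log M)^{-2}$. Let $A$ be a random divisor of $H$ whose prime exponents are independent, with $P(p^a\mid A)=p^{-a\delta}$ whenever $p^a$ divides $H$. Then $P(d\mid A)$ equals $d^{-\delta}$ if $d$ divides $H$, and zero otherwise.

Let $U,U'$ be uniform on $\{0,\ldots,H-1\}$, with $A,U,U'$ independent. Define

$$b_M(x)=EF_H(Ax)=E\cos\{2\pi A(U-U')x\}.$$

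The two expressions show that $b_M$ belongs to the class.

If $n\le M$, then $b_M(1/n)\ge P(n\mid A)=n^{-\delta}\ge1-\delta\log M$. This is (a).

Since $|A(U-U')|\le H^2$, we have $1-b_M(1/n)\le2\pi^2H^4/n^2$. For $n\ge H^5$ this is at most $2\pi^2/(Hn)$, which gives (b).

For (c), summation over the $n$th roots of unity shows that $\mu_n(b_M)=P\{n\mid A(U-U')\}$. Given $A$ and $U'$, this event confines $U$ to one residue class modulo $n/\gcd(n,A)$. Euler's function $\varphi$ satisfies $\sum_{d\mid l}\varphi(d)=l$, and so

$$\mu_n(b_M)\le\frac{E\gcd(n,A)}n+\frac1H\le\frac1n\sum_{d\mid n}\varphi(d)d^{-\delta}+\frac1H.$$

The divisors $d\le n^{1/3}$ contribute at most $n^{-1/3}$, and the others at most $n^{-\delta/3}$. Finally, $\delta\le1$ and $\delta\log n\ge\sqrt{\log n}$. ∎

### 3.2 Sharpness of the Lower Bounds

We distribute the factors in rotation among several products and take the average. At each sample size only a small proportion of the products is disturbed.

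**Lemma (3.2.1)** Let $\Delta>0$ and $c=\lfloor1/\Delta\rfloor+1$. Let $J$ be a positive integer, and suppose $0<\rho<1-c/J$. Put $u_i=u+i\Delta$ and $M_i=\lfloor T(u_i)\rfloor$ for $i\ge0$, and let

$$b=\frac1J\sum_{a=0}^{J-1}\ \prod_{i\equiv a\ (\mathrm{mod}\ J)}b_{M_i}. \tag{3.2.1}$$

If $u$ is large enough and $\alpha$ is small enough, the function (3.1.1) has $\rho_n\ge\rho$ for all $n$. Moreover, as $i\to\infty$, uniformly over $n$ with $\log n\ge(\log M_i)^4$,

$$S(\nu_n)\ge\min\{S(n),\ u_i+1-(J-1)\Delta\}-o(1). \tag{3.2.2}$$

**Proof:** For large $u$ we have $M_{i+1}\ge M_i^2$, and hence $\sum_i1/\log M_i\le2/\log M_0$.

Call $i$ *active* at $n$ if $M_i<n<(M_i!)^5$. Since $c\Delta>1$, for large $u$ an active index satisfies $u_i<S(n)<u_i+c\Delta$. At most $c$ indices are therefore active at any $n$, and at least $J-c$ of the products contain no active factor. By (3.1.2) and parts (a) and (b) of Lemma (3.1.1),

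$$\rho_n\ge(1-c/J)(1-2/\log M_0)-\alpha.$$

This is at least $\rho$ for suitable $u$ and $\alpha$.

Now let $i\ge J-1$ and $\log n\ge(\log M_i)^4$. Each product in (3.2.1) is bounded above by one of $b_{M_{i-J+1}},\ldots,b_{M_i}$. Part (c) of Lemma (3.1.1) gives

$$1/\nu_n\le2\exp\{-\tfrac13\sqrt{\log n}\}+1/M_{i-J+1}!. \tag{3.2.3}$$

Taking reciprocals and using (1.4.1) yields (3.2.2). ∎

**Theorem (3.2.1)** Let $0<\rho<1$.

(i) If $\ell>\rho/(1-\rho)$, there is a correlation function with $\rho_n\ge\rho$ for all $n$ such that (1.3.2) holds for all large $n$.

(ii) If $\ell>\lfloor\rho/(1-\rho)\rfloor$, there is a correlation function with $\rho_n\ge\rho$ for all $n$ such that (1.3.2) holds for infinitely many $n$.

In both cases $\gamma$ may be taken nonnegative, with every $\Gamma_n$ nonsingular.

**Proof:** By (1.2.2) and (1.4.1), it suffices to show that $\limsup\{S(n)-S(\nu_n)\}<\ell$ along the sample sizes in question.

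For (i), take $\Delta=1/q$ with $q$ a positive integer, so that $c=q+1$, and take $J=\lfloor c/(1-\rho)\rfloor+1$. As $q\to\infty$ we have $J\Delta-1\to\rho/(1-\rho)$. Fix $q$ with $J\Delta-1<\ell$. For large $n$, let $i$ be the largest index with $(\log M_i)^4\le\log n$. Then $S(n)\le u_i+\Delta+o(1)$, and (3.2.2) gives

$$S(n)-S(\nu_n)\le J\Delta-1+o(1).$$

For (ii), let $k=\lfloor\rho/(1-\rho)\rfloor$ and $J=k+2$. Choose $\Delta>1$ with $(k+1)\Delta-1<\ell$. Then $c=1$ and $\rho<1-1/J$. Along $n=\lceil\exp\{(\log M_i)^4\}\rceil$ we have $S(n)=u_i+o(1)$, and (3.2.2) gives

$$S(n)-S(\nu_n)\le(k+1)\Delta-1+o(1).\qquad∎$$

Discontinuity is needed only in order to serve infinitely many sample sizes with one function.

**Corollary (3.2.1)** Let $0<\rho<1$ and $\ell>\rho/(1-\rho)$. There is an $n_1$ such that, for every $N$, some Lipschitz correlation function has $\rho_n\ge\rho$ for all $n$ and satisfies (1.3.2) for $n_1\le n\le N$.

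**Proof:** In the example for (i), delete the factors with $M_i>N$. This can only increase $\rho_n$, and it makes $b$ a trigonometric polynomial. The bound (3.2.3) uses only factors with $M_i\le n$, so it still holds for $n\le N$. ∎

Thus the value $\rho/(1-\rho)$ in the finite-range assertion of Theorem (2.4.1) cannot be raised by assuming that $\gamma$ is Lipschitz.

### 3.3 Sharpness of the Series Test

The last theorem is a converse to Theorem (2.5.1). Its condition $\inf_n n\omega(n)>0$ says only that $\rho_n$ is not required to approach one at a faster order than in the Ornstein–Uhlenbeck model.

**Theorem (3.3.1)** Let $\omega$ be nonincreasing on $[1,\infty)$, with $\inf_n n\omega(n)>0$ and $\sum_k\omega(T(k))=\infty$. There is a correlation function of the form (3.1.1) such that

$$1-\rho_n\le\omega(n)\ \text{ for all }n,\qquad\nu_n\to\infty,\qquad R_n^{NW}\to0.$$

**Proof:** Replacing $\omega$ by $\min(\omega,1)$, we may suppose that $w/n\le\omega(n)\le1$ for some $w>0$. Put $M_i=\lfloor T(2i)\rfloor$ for $i\ge i_0$. Take $i_0$ so large that Lemma (3.1.1) applies and

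$$(M_i!)^5\le M_{i+1},\qquad\sum_{i\ge i_0}1/\log M_i\le\min(1,w/4).$$

Let $a_i=\omega(M_{i+1})/4$. By the monotonicity of $\omega$, we have $\sum a_i=\infty$. Define

$$b=\prod_{i\ge i_0}(1-a_i+a_ib_{M_i}),\qquad\alpha=w/4.$$

By (3.1.2),

$$1-\rho_n\le\frac w{4n}+\sum_{i\ge i_0}a_i\{1-b_{M_i}(1/n)\}.$$

The indices with $M_{i+1}\le n$ contribute at most $w/(4n)$, by Lemma (3.1.1)(b). Every other index has $a_i\le\omega(n)/4$, and all but at most one of them have $M_i>n$. By Lemma (3.1.1)(a), these indices contribute at most $\omega(n)/2$. Hence $1-\rho_n\le\omega(n)$.

For $i_0\le I<I'$ we have the pointwise bound

$$b\le\prod_{i=I}^{I'}(1-a_i)+\sum_{i=I}^{I'}b_{M_i}.$$

By (3.1.2) and Lemma (3.1.1)(c),

$$\limsup_{n\to\infty}1/\nu_n\le\prod_{i=I}^{I'}(1-a_i)+\sum_{i\ge I}1/M_i!.$$

Let $I'\to\infty$ and then $I\to\infty$. This proves $\nu_n\to\infty$, and (1.2.2) completes the proof. ∎

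### 3.4 Summary

For the equally spaced model with a fixed number of subjects, our conclusions are as follows.

(1) The conjecture of HWH fails even among nonnegative correlation functions with $\rho_n\to1$. Their question in Section 2.8 has an affirmative answer as well. The bound $\sum w_i^2=O(1/(nh))$ of Section 1.2 holds at every $x\in[0,1]$, so the kernel weights meet all four conditions of their Theorem (2.8.1) whenever $\nu_n\to\infty$.

(2) Under the constraint $\rho_n\ge\rho$, the critical number of logarithms for a rate valid at all large $n$ is $\rho/(1-\rho)$. For Gaussian errors this number is the same for every $\beta$, and it is the same for the kernel estimator as for the best of all estimators. We have not decided what happens at $\ell=\rho/(1-\rho)$ itself.

(3) If the sample sizes may be chosen to suit $\gamma$, the critical number is $\lfloor\rho/(1-\rho)\rfloor$, provided $\rho/(1-\rho)$ is not an integer. At integer values, Theorems (2.4.2) and (3.2.1)(ii) differ by one logarithm.

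(4) Let $\omega$ be nonincreasing, with $\inf_n n\omega(n)>0$. The bound $1-\rho_n\le\omega(n)$ is compatible with $\nu_n\to\infty$, or with $R_n\to0$, if and only if $\sum_k\omega(T(k))$ diverges. In particular, $1-\rho_n\le\{1+S(n)\}^{-a}$, with $a>0$, excludes uniform consistency over $\mathcal G$ for Gaussian errors exactly when $a>1$.

The sample sizes in these results are far beyond any application, and the examples are not proposed as models for data. They mark the limit of the opinion of HWH that more frequent measurement cannot replace additional subjects. That opinion is correct under an assumption far weaker than any Hölder condition on $\gamma$. When only $\rho_n\ge\rho$ is assumed, it can fail, but only at an iterated logarithmic rate.

## REFERENCES

Ackelsberg, E. M. (2021), "Rigidity, Weak Mixing, and Recurrence in Abelian Groups," arXiv:2110.01802.

Badea, C., and Grivaux, S. (2020), "Kazhdan Constants, Continuous Probability Measures with Large Fourier Coefficients and Rigidity Sequences," *Commentarii Mathematici Helvetici*, 95, 99–127.

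Bergelson, V., del Junco, A., Lemańczyk, M., and Rosenblatt, J. (2014), "Rigidity and Non-recurrence along Sequences," *Ergodic Theory and Dynamical Systems*, 34, 1464–1502.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *Annals of Statistics*, 39, 2330–2355.

Dette, H., Konstantinou, M., and Schorning, K. (2018), "Optimal Designs for Series Estimation in Nonparametric Regression with Correlated Data," arXiv:1812.05553.

Eisner, T., and Grivaux, S. (2011), "Hilbertian Jamison Sequences and Rigid Dynamical Systems," *Journal of Functional Analysis*, 261, 2013–2052.

Fayad, B., and Thouvenot, J.-P. (2014), "On the Convergence to 0 of $m_n\xi$ mod 1," *Acta Arithmetica*, 165, 327–332.

Golomb, S. W. (1970), "A Class of Probability Distributions on the Integers," *Journal of Number Theory*, 2, 189–192.

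Grenander, U., and Szegő, G. (1958), *Toeplitz Forms and Their Applications*, Berkeley: University of California Press.

Hart, J. D., and Wehrly, T. E. (1986), "Kernel Regression Estimation Using Repeated Measurements Data," *Journal of the American Statistical Association*, 81, 1080–1088.

Holiday, D. B., Wehrly, T. E., and Hart, J. D. (1987), "Considerations for the Linear Estimation of a Regression Function When the Data are Correlated," Technical Report No. 3, Department of Statistics, Texas A&M University.

Kamae, T., and Mendès France, M. (1978), "Van der Corput's Difference Theorem," *Israel Journal of Mathematics*, 31, 335–342.

Karp, R. M., and Rabin, M. O. (1987), "Efficient Randomized Pattern-Matching Algorithms," *IBM Journal of Research and Development*, 31, 249–260.

Matomäki, K., Radziwiłł, M., and Tao, T. (2020), "Fourier Uniformity of Bounded Multiplicative Functions in Short Intervals on Average," *Inventiones Mathematicae*, 220, 1–58.

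Opsomer, J., Wang, Y., and Yang, Y. (2001), "Nonparametric Regression with Correlated Errors," *Statistical Science*, 16, 134–153.
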